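# Effective sample size in nonparametric regression over convex classes with widely orthant dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many independent observations a widely orthant dependent (WOD) sample is worth in fixed design regression, in the worst case over compact convex classes of bounded $\alpha$-Hölder functions ($0\le\alpha\le1$) and over seminorm losses. For $n$ centered errors with variances at most one and dominating coefficient $g(n)\le e^n$, and with a free choice of design, the answer is of order
$$\min\{n^{\kappa},\,n/\ln g(n)\},\qquad \kappa=\frac{4\alpha+2}{4\alpha+3}.$$
In particular, if $\ln g(n)=O(n^{1-\kappa})$, a minimax rate $n^{-\gamma}$ for independent Gaussian errors yields complete consistency with rate $n^{-\kappa\gamma}$ for WOD errors on a replicated design. This loss already occurs under negative association. For each $0<\gamma<1/(8\alpha+4)$ we construct a fixed class and loss for which independent errors allow the rate $n^{-\gamma}\ln n$, while under negatively associated errors the minimax risk is at least of order $n^{-\kappa\gamma}$ for every design.

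**MSC:** 62G05; 62G08; 62C20

**Keywords:** Minimax risk; Effective sample size; Complete consistency; Nonparametric regression model; Widely orthant dependent; Negatively associated

## 1 Introduction

We study the fixed design regression model
$$Y_i=f(x_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$
in which the points $x_i\in[0,1]$ are known and $f$ is to be estimated. Priestley and Chao [1] and Benedetti [2] proved the consistency of a kernel estimator when the errors are independent. Yang and Wang [3] treated the same estimator for negatively associated errors, Wu et al. [4] for extended negatively dependent errors, and He [5] for widely orthant dependent errors. The first of these notions is studied in Joag-Dev and Proschan [6], and the last is due to Wang et al. [7].

**Definition 1.1** A random vector $(\varepsilon_1,\dots,\varepsilon_n)$ is *negatively associated* (NA) if any two bounded coordinatewise nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance. It is *widely orthant dependent* (WOD) with dominating coefficient $g=g(n)\ge1$ if, for all real $u_1,\dots,u_n$,
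$$P(\varepsilon_i>u_i\text{ for all }i)\le g\prod_iP(\varepsilon_i>u_i),\qquad P(\varepsilon_i\le u_i\text{ for all }i)\le g\prod_iP(\varepsilon_i\le u_i).$$

An NA vector is WOD with $g=1$. He [5] allowed $g(n)=O(e^{(\ln n)^a})$, under moment conditions that do not involve $g(n)$, and obtained pointwise rates arbitrarily close to $n^{-1/3}$ for Lipschitz $f$. Other linear smoothers with WOD errors were analyzed by Shen [8] and Wang et al. [9]. These results suggest a general principle: unlike long-range positive dependence (Hall and Hart [10]), negative or wide orthant dependence should cost essentially nothing in regression.

The general theory of estimation over convex classes points the same way. For one linear functional, affine estimators are nearly minimax (Donoho [11]), and their analysis hardly uses independence. For Euclidean loss, the Gaussian minimax rate is attainable for every sub-Gaussian error vector (Neykov [12, Remark 2.6]). Juditsky and Nemirovski [13] obtained a similar conclusion, up to logarithms, when the class and the dual ball of the loss are spectratopes. Li and Neykov [14] treated $L^2$ loss with finite-variance errors for independent, possibly contaminated, samples. Each of these results restricts the loss or the class.

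We consider all compact convex subclasses of a Hölder ball and all seminorm losses. In this generality the principle is false, and we find the sharp statement that replaces it. With a suitable design, $n$ WOD observations are always worth a constant times $\min\{n^\kappa,n/\ln g(n)\}$ independent Gaussian ones. For some classes they are worth no more. The exponent $\kappa$ is $2/3$ for bounded functions and $6/7$ for Lipschitz functions, and it is attained by NA errors. We are not aware of an earlier comparison of this generality, or of an earlier convex regression problem in which negative association changes the exponent of the minimax rate.

Below, $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except in Theorem 2.3 and its proof, where they may depend on $\alpha$ and $\gamma$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. We read $n/\ln g$ as $\infty$ when $g=1$.

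Section 2 states the results, Sect. 3 contains the lemmas, and Sect. 4 completes the proofs.

## 2 Main results

Fix $0\le\alpha\le1$ and put $\kappa=(4\alpha+2)/(4\alpha+3)$. A *design* is a list $X=(x_1,\dots,x_n)$ of points of $[0,1]$, with repetitions allowed. Write $\theta(f)=(f(x_1),\dots,f(x_n))$, and let $\mathcal U_m=(1/m,2/m,\dots,1)$ be the equispaced design. We use three assumptions.

- $(A_1)$ $\mathcal F$ is a nonempty convex set of functions on $[0,1]$ with $|f|\le1$ and $|f(x)-f(y)|\le2|x-y|^\alpha$ for $x\ne y$.
- $(A_2)$ $\|\cdot\|$ is a seminorm on the span of $\mathcal F$, and for every design $\mathcal F$ is compact for the seminorm $\|f\|+|\theta(f)|$.
- $(A_3)$ $E\varepsilon_i=0$ and $E\varepsilon_i^2\le1$ for all $i$.

*Remark 2.1* For $\alpha=0$, $(A_1)$ requires only convexity and boundedness. For $\alpha>0$, $(A_2)$ holds whenever $\mathcal F$ is uniformly closed and $\|\cdot\|$ is bounded by a multiple of the supremum norm.

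An estimator is a measurable function of $Y=(Y_1,\dots,Y_n)$ with values in the span of $\mathcal F$. For a family of error laws, the minimax risk is $\inf_{\hat f}\sup E\|\hat f-f\|$, where the supremum is over $f\in\mathcal F$ and over that family. We denote it by

- $R_I(X)$ for independent errors satisfying $(A_3)$;
- $R_{NA}(X)$ for NA errors satisfying $(A_3)$;
- $R_W(X,g)$ for WOD errors with coefficient $g$ satisfying $(A_3)$;
- $R_G(X,\sigma)$ for independent $N(0,\sigma^2)$ errors.

Thus $R_G(X,1)\le R_I(X)\le R_{NA}(X)\le R_W(X,g)$. We also need the effective dimension
$$d(X,\sigma)=\sigma^{-2}\inf_{\hat\theta}\sup_{f\in\mathcal F}E|\hat\theta-\theta(f)|^2,$$
computed for independent $N(0,\sigma^2)$ errors.

The first theorem bounds the WOD problem by a Gaussian problem on the same design.

**Theorem 2.1** *Assume $(A_1)$ and $(A_2)$. Let $X$ be a design with $n$ points, let $g\ge1$, and suppose that*
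$$\sigma^2\ge\max\{40,\ \ln g,\ d(X,\sigma)^{1/2}\}.\tag{2}$$
*Then there is an estimator $\hat f$ such that, for all $f\in\mathcal F$ and all WOD errors with coefficient $g$ satisfying $(A_3)$,*
$$E\|\hat f-f\|\le500R_G(X,\sigma),\qquad P\bigl(\|\hat f-f\|>500R_G(X,\sigma)\bigr)\le e^{-\sigma^2}.$$
*Condition (2) holds whenever $\sigma^2\ge\max\{40n^{1-\kappa},\ln g\}$.*

Replicating a design converts the noise level into a sample size. Put
$$m^*(n,g)=\min\{n^\kappa,\ n/\ln g\}.$$

**Corollary 2.1** *Assume $(A_1)$ and $(A_2)$, and let $X_0$ be a design with $m\le m^*(n,g)/80$ points. If the $n$-point design $X$ contains $\lfloor n/m\rfloor$ copies of $X_0$, then*
$$R_W(X,g)\le500R_G(X_0,1)\le500R_I(X_0).$$

**Corollary 2.2** *Assume $(A_1)$ and $(A_2)$, and let coefficients $g(n)$ be given. There are $n$-point designs and estimators $\hat f_n$ with the following properties, for all $f\in\mathcal F$ and all WOD errors with these coefficients satisfying $(A_3)$.*

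*(i) If $R_G(\mathcal U_m,1)\to0$ and $\ln g(n)=o(n)$, then $\|\hat f_n-f\|\to0$ completely.*

*(ii) If $R_G(\mathcal U_m,1)=O(m^{-\gamma})$ for some $\gamma>0$ and $\ln g(n)=O(n^{1-\kappa})$, then $\sum_nP(\|\hat f_n-f\|>Ln^{-\kappa\gamma})<\infty$ for some finite $L$.*

*Remark 2.2* The coefficients $O(e^{(\ln n)^a})$ of He [5] are admissible for every $a$. As in [5], the moment condition does not depend on $g(n)$. Here two moments suffice for complete consistency.

The next theorem shows that both terms of $m^*(n,g)$ have the right order.

**Theorem 2.2** *Let $\|f\|=\int_{1/2}^1|f(x)|\,dx$. There are absolute constants $c,C_0>0$ such that the following holds.*

*(i) If $C_0n^\kappa\le m\le n$, there is a class satisfying $(A_1)$ and $(A_2)$ such that, for every design $X$ with $n$ points,*
$$R_{NA}(X)\ge c\,(m^{1/\kappa}/n)^{1/6}R_I(\mathcal U_m)>0.$$

*(ii) If $2\le g\le e^n$ and $\mathcal F$ consists of the constants in $[-1,1]$, then for every $m$ and every design $X$ with $n$ points,*
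$$R_W(X,g)\ge c\,(m\ln g/n)^{1/2}R_I(\mathcal U_m)>0.$$

*Remark 2.3* For $m=n$, part (i) shows that NA errors can multiply the minimax risk by $cn^{1/(24\alpha+12)}$. If instead $X$ consists of $k$ copies of $\mathcal U_m$, then $R_G(X,\sqrt k)\le R_I(\mathcal U_m)$ and $m^{1/\kappa}/n=(n^{1-\kappa}/k)^{1/\kappa}$. Hence $n^{1-\kappa}$ in Theorem 2.1 cannot be replaced by anything of smaller order, even for $g=1$. The dominating coefficient affects the worst-case effective sample size only when $\ln g(n)$ exceeds the order $n^{1/(4\alpha+3)}$.

The class in Theorem 2.2(i) depends on $n$ and $m$. With a weighted loss, one class serves for all $n$.

**Theorem 2.3** *Let $0<\gamma<1/(8\alpha+4)$. There are a class $\mathcal F$ and a weighted $L^1$ seminorm satisfying $(A_1)$ and $(A_2)$ such that, for all $n\ge2$ and all designs $X$ with $n$ points,*
$$R_I(\mathcal U_n)\le Cn^{-\gamma}\ln n,\qquad R_{NA}(X)\ge cn^{-\kappa\gamma}.$$

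*Remark 2.4* For this class, Corollary 2.1 gives designs with $R_W=O(n^{-\kappa\gamma}\ln n)$ whenever $\ln g(n)=O(n^{1-\kappa})$. Thus the exponent $\kappa\gamma$ is exact. We do not claim this for $\gamma\ge1/(8\alpha+4)$. Our sharpness statements concern the worst class and loss; particular problems, such as the pointwise problem in [5], can lose less. The estimator in Theorem 2.1 comes from a minimax theorem, and we do not give an efficient algorithm for it.

## 3 Preliminary lemmas

Let $\psi(u)=\operatorname{sgn}(u)\ln(1+|u|+u^2/2)$ be the influence function of Catoni [15]. It is odd, increasing and 1-Lipschitz, and $e^{\psi(u)}\le1+u+u^2/2$ for all $u$. For $t,y\in\mathbb R^n$ put $T_t(y)=\frac12\sum_i\psi(2t_iy_i)$. Then
$$T_{-t}=-T_t,\qquad|T_t(y)-T_t(y')|\le|t|\,|y-y'|.\tag{3}$$

**Lemma 3.1** *If $|f|\le1$ and the errors are WOD with coefficient $g$ and satisfy $(A_3)$, then for all $t\in\mathbb R^n$,*
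$$E\exp\{T_t(Y)-\langle t,\theta(f)\rangle-2|t|^2\}\le g.$$

*Proof* Let $u_1,\dots,u_n$ be nonnegative continuous functions, all nondecreasing or all nonincreasing. Writing $u_i(y)=\int_0^\infty I(u_i(y)>s)\,ds$ and using Definition 1.1, with limits in the thresholds, gives $E\prod_iu_i(Y_i)\le g\prod_iEu_i(Y_i)$.

Separate the indices with $t_i\ge0$ from those with $t_i<0$ by the Cauchy–Schwarz inequality, and apply this bound to each group. Since $EY_i^2\le2$,
$$Ee^{T_t(Y)}\le g\prod_i\bigl(1+2t_if(x_i)+4t_i^2\bigr)^{1/2}\le g\,e^{\langle t,\theta(f)\rangle+2|t|^2}.\qquad\square$$

**Lemma 3.2** *If $\mathcal F$ is convex, then for all $f,f'\in\mathcal F$,*
$$\|f-f'\|\le4R_G(X,\sigma)\bigl(1+|\theta(f)-\theta(f')|/\sigma\bigr).$$

*Proof* Suppose first that $|\theta(f)-\theta(f')|\le\sigma$. By Pinsker's inequality, the two Gaussian laws are at total variation distance at most $1/2$. The risks of any estimator at $f$ and $f'$ therefore sum to at least $\|f-f'\|/2$, so $\|f-f'\|\le4R_G(X,\sigma)$. Otherwise, apply this to $f$ and $f+\lambda(f'-f)$ with $\lambda=\sigma/|\theta(f)-\theta(f')|$. $\square$

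The next lemma uses Gaussian interpolation, as in Pitt's proof of association [16].

**Lemma 3.3** *Let $Z$ be a standard Gaussian vector and let $F_1,\dots,F_n$ be smooth functions with bounded gradients. Suppose that $\langle\nabla F_r(z),\nabla F_{r'}(z')\rangle\le0$ for all $z,z'$ and all $r\ne r'$. Then $(F_r(Z))_{r\le n}$ is NA, and $\operatorname{Var}F_r(Z)\le\sup|\nabla F_r|^2$.*

*Proof* Let $Z'$ be an independent copy of $Z$. For smooth $\phi,\chi$ with bounded gradients, the covariance identity [17] states that
$$\operatorname{Cov}(\phi(Z),\chi(Z))=\int_0^1E\bigl\langle\nabla\phi(Z),\nabla\chi(uZ+\sqrt{1-u^2}\,Z')\bigr\rangle\,du.$$
This gives the variance bound. Now let $\phi$ and $\chi$ be smooth Lipschitz nondecreasing functions of disjoint sets of the $F_r$. By the chain rule, the integrand is nonpositive. The inequality extends to bounded nondecreasing functions by the usual approximation [18]. $\square$

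We collect three known facts.

**Lemma 3.4** *(a) For all integers $N,D\ge1$ there is a list $\mathcal E_{N,D}$ of $ND$ pairs $(i,j)\in\{1,\dots,N\}^2$, with repetitions allowed, such that for all $u,u'\in[-1,1]^N$,*
$$\Bigl|\frac1{ND}\sum_{(i,j)\in\mathcal E_{N,D}}u_iu'_j-\frac1{N^2}\sum_{i,j}u_iu_j'\Bigr|\le\frac2{\sqrt D}.$$

*(b) Suppose a centered Gaussian process on a finite set has expected maximum at most 1. Then for each $\epsilon>0$ the set has an $\epsilon$-net $\mathcal T$ for the $L^2$ distance of the process, with $\ln|\mathcal T|\le C\epsilon^{-2}$.*

*(c) If $\zeta_1,\dots,\zeta_p$ are independent and centered and $\mathcal T\subset[-1,1]^p$ is finite, then*
$$E\max_{u\in\mathcal T}|\langle u,\zeta\rangle|\le2\bigl(2\ln(2|\mathcal T|)\,E|\zeta|^2\bigr)^{1/2}.$$

*Proof* For $D\ge3$, Marcus et al. [19] proved that there is a $D$-regular bipartite multigraph with $N$ vertices on each side whose biadjacency matrix $B$ satisfies $\|B-(D/N)\mathbf 1\mathbf 1^\top\|_{\rm op}\le2\sqrt{D-1}$. Its edge list gives (a). For $D\le2$, let $B$ be $D$ times the identity. Part (b) is Sudakov's minoration [20, Theorem 3.18]. For (c), symmetrize, apply the sub-Gaussian maximal inequality to the random signs conditionally on $\zeta$, and use Jensen's inequality. $\square$

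The lower bounds rest on the compact convex set
$$K_N=\operatorname{conv}\{(uu^\top,su):\ u\in[-1,1]^N,\ |s|\le1\}.$$
Every $(M,v)\in K_N$ satisfies $M_{ii}\le1$ and, by Jensen's inequality,
$$\langle u,v\rangle^2\le u^\top Mu\quad\text{for all }u\in\mathbb R^N.\tag{4}$$
Write $[v]=N^{-1}\sum_i|v_i|$, and define
$$\delta=\tfrac18N^{-1/4},\qquad\beta_N=\tfrac12e^{\delta^2/2}(1-e^{-2\delta^2}).$$
Then $\delta^2/2\le\beta_N\le2\delta^2$, so $\beta_N$ is of order $N^{-1/2}$.

With independent errors, observations of $M$ tell us which linear forms of $v$ need to be estimated. The first step of the following proof is matrix completion along an expander, as in Heiman et al. [21].

**Lemma 3.5** *Let $(M,v)\in K_N$ be unknown. Suppose that $M_{ij}$ is observed once for each entry of $\mathcal E_{N,D}$, and that each $\beta_Nv_i$ is observed $D$ times. Suppose that all errors are independent and centered, with variances at most 1. Then there is an estimator $(\tilde M,\tilde v)\in K_N$, not depending on the error law, with $E[\tilde v-v]\le CD^{-1/4}$.*

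*Proof* Write $\mathcal E=\mathcal E_{N,D}$. After averaging and rescaling, the data are $y_e=M_e+\zeta_e$ for $e\in\mathcal E$, and $z=v+\zeta'$. Here $E|\zeta|^2\le ND$ and $E|\zeta'|^2\le CN^2/D$. With maxima over $u,u'\in[-1,1]^N$, set
$$\|y\|_{\mathcal E}=\max\frac1{ND}\Bigl|\sum_{e=(i,j)\in\mathcal E}y_eu_iu_j'\Bigr|,\qquad\|M\|_\square=\max\frac{|u^\top Mu'|}{N^2}.$$
The maxima are attained at sign vectors, so Lemma 3.4(c) gives $E\|\zeta\|_{\mathcal E}\le CD^{-1/2}$.

Let $\hat M$ minimize $\|y-\hat M\|_{\mathcal E}$ over the first components of $K_N$. Then $\|\hat M-M\|_{\mathcal E}\le2\|\zeta\|_{\mathcal E}$. Both matrices are averages of matrices $ww^\top$ with $w\in[-1,1]^N$. Applying Lemma 3.4(a) to the vectors $(u_iw_i)$ and $(u_j'w_j)$ yields
$$E\|\hat M-M\|_\square\le2E\|\zeta\|_{\mathcal E}+4D^{-1/2}\le CD^{-1/2}.\tag{5}$$

Fix $\hat M$ and let $\Gamma\sim N(0,\hat M)$. The process $\langle u,\Gamma\rangle/N$, $u\in\{-1,1\}^N$, has expected maximum at most 1. By Lemma 3.4(b), its index set has a $D^{-1/4}$-net $\mathcal T$ for the seminorm $(u^\top\hat Mu)^{1/2}/N$, with $\ln(2|\mathcal T|)\le CD^{1/2}$. Let $(\tilde M,\tilde v)$ minimize over $K_N$ the criterion
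$$\Psi(M',v')=\|M'-\hat M\|_\square^{1/2}+N^{-1}\max_{u\in\mathcal T}|\langle u,z-v'\rangle|.$$
The net and both minimizers can be chosen measurably. The net depends only on $y$, which is independent of $\zeta'$. Hence (5) and Lemma 3.4(c), applied conditionally on $y$, give $E\Psi(M,v)\le CD^{-1/4}$.

Let $u$ be a sign vector and $u_0$ its nearest point in $\mathcal T$. Since $u-u_0\in[-2,2]^N$, (4) shows that every $(M',v')\in K_N$ satisfies
$$N^{-1}|\langle u-u_0,v'\rangle|\le D^{-1/4}+2\|M'-\hat M\|_\square^{1/2}.$$
Apply this to $(M,v)$ and $(\tilde M,\tilde v)$, and write $\langle u_0,\tilde v-v\rangle=\langle u_0,\tilde v-z\rangle+\langle u_0,z-v\rangle$. Maximizing over $u$, we obtain
$$[\tilde v-v]\le2D^{-1/4}+2\Psi(\tilde M,\tilde v)+2\Psi(M,v)\le2D^{-1/4}+4\Psi(M,v).$$
Taking expectations finishes the proof. $\square$

NA errors can couple the two stages of this procedure. The effect resembles the bias of two-stage least squares with many instruments, which motivated the sample splitting of Angrist and Krueger [22]. The next lemma shows that here no estimator can avoid it.

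**Lemma 3.6** *Let $(M,v)\in K_N$ be unknown. Suppose that the $r$th of $n$ observations has mean $w_rM_{ij}$, $w_r\beta_Nv_i$ or $0$, where the type, the indices and $w_r\in[0,A]$ are prescribed. If $nA^2\le N^{3/2}$, then every estimator $\hat v$ satisfies $\sup E[\hat v-v]\ge1/4$. The supremum is over $K_N$ and over NA errors satisfying $(A_3)$.*

*Proof* Let $S_r$ be the set of the at most two indices that occur in observation $r$, and let $\mathcal C_i=\{r:i\in S_r\}$. Call $i$ *light* if $|\mathcal C_i|\le4n/N$. Since $\sum_i|\mathcal C_i|\le2n$, at least $N/2$ indices are light.

Fix phases $\varphi_i\in[0,2\pi)$ and a sign $s$. Let $\xi_i$ and $\omega_{ir}$ be independent standard Gaussian variables. For light $i$ put
$$U_i=\cos(\varphi_i+\delta\xi_i),\qquad V_i=\sin(\delta\xi_i)\sin(\varphi_i+\delta\xi_i)=\tfrac12\{\cos\varphi_i-\cos(\varphi_i+2\delta\xi_i)\}.$$
For the other indices put $U_i=V_i=0$. For light $i$ we have $EU_i=e^{-\delta^2/2}\cos\varphi_i$ and $EV_i=\frac12(1-e^{-2\delta^2})\cos\varphi_i$. Thus $EV=\beta_NEU$.

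According to the type of observation $r$, let $F_r$ be $w_rU_iU_j$, $w_rsV_i$ or $0$. Define
$$Y_r=F_r+\frac12\sum_{i\in S_r}\Bigl(\omega_{ir}-\frac1{|\mathcal C_i|}\sum_{r'\in\mathcal C_i}\omega_{ir'}\Bigr).$$
These observations have the prescribed means for the parameter $(M,v)=(EUU^\top,\,sEU)\in K_N$.

We next check that the errors are admissible. The derivative $\partial F_r/\partial\xi_i$ vanishes unless $i\in S_r$ and $i$ is light. In that case its absolute value is at most $2A\delta$, and
$$(2A\delta)^2=\frac{A^2}{16\sqrt N}\le\frac N{16n}\le\frac1{4|\mathcal C_i|}.$$
Let $r\ne r'$, and consider the inner product of the gradients of $Y_r$ and $Y_{r'}$ at any two points. Only indices $i\in S_r\cap S_{r'}$ contribute. Each contributes at most $1/(4|\mathcal C_i|)$ through $\xi_i$, and exactly $-1/(4|\mathcal C_i|)$ through the variables $\omega_{i\cdot}$. So the inner product is nonpositive. Also $|\nabla Y_r|^2\le\frac12+\frac12$. By Lemma 3.3, the errors $Y_r-EY_r$ are NA and satisfy $(A_3)$.

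Now draw the phases and the sign independently and uniformly. The vector $\hat\varphi=(\varphi_i+\delta\xi_i\bmod2\pi)_i$ is uniform and independent of $(\xi,\omega,s)$. For light $i$,
$$U_i=\cos\hat\varphi_i,\qquad sV_i=\sin(\delta s\xi_i)\sin\hat\varphi_i.$$
Thus $(Y,U)$ is a function of $(\hat\varphi,s\xi,\omega)$, which is independent of $s$. Averaging over $s$ gives $E|\hat v_i-sU_i|\ge E|U_i|=2/\pi$ for light $i$.

Given the phases, $U_i$ has variance at most $\delta^2$, so $E|v_i-sU_i|\le\delta\le1/8$. Therefore $E|\hat v_i-v_i|\ge2/\pi-1/8>1/2$ for every light $i$. The average risk is at least $1/4$, and hence so is the supremum. $\square$

## 4 Proofs of main results

*Proof of Theorem 2.1* Write $R=R_G(X,\sigma)$ and $a=\ln g+\sigma^2\le2\sigma^2$.

*Step 1: reduction to a finite prior.* Let $\mathcal Q$ be the set of pairs $(f,Q)$, with $f\in\mathcal F$ and $Q$ a law on $\mathbb R^n$, such that $E_Q|Y|^2\le2ne^a$ and
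$$E_Q\exp\{T_t(Y)-\langle t,\theta(f)\rangle-2|t|^2\}\le e^a\quad\text{for all }t.\tag{6}$$
By truncating and rounding $Y$, we obtain a statistic $W$ with finitely many values such that $E_Q|Y-W|\le n^{-1/2}$ throughout $\mathcal Q$.

We claim that some $\mathcal F$-valued function $\hat f$ of $W$ satisfies
$$E_Q\|\hat f-f\|\le500R\quad\text{for all }(f,Q)\in\mathcal Q.\tag{7}$$
This implies both bounds of the theorem. Indeed, by Lemma 3.1, $\mathcal Q$ contains every pair arising from (1) with the errors under consideration. It also contains the pair obtained by conditioning such a law on any event of probability at least $e^{-\sigma^2}$. If $\{\|\hat f-f\|>500R\}$ were such an event, conditioning on it would contradict (7).

The $\mathcal F$-valued functions of $W$ form a compact convex set, on which each risk is convex and continuous. By the finite intersection property, it suffices to prove (7) for finitely many pairs $(f_j,Q_j)$. By the minimax theorem [23], it then suffices to bound the Bayes risk for each prior $(\pi_j)$ on these pairs. We may assume that all $\pi_j>0$. Write $\theta_j=\theta(f_j)$.

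Let $I\sim\pi$, and let $Y\sim Q_I$ given $I$. Let $(I',Y')$ be a conditionally independent copy of $(I,Y)$ given $W$. By Jensen's inequality, the estimator $E(f_I\mid W)$ has Bayes risk at most $E\|f_I-f_{I'}\|$. We shall bound this quantity by $464R$.

*Step 2: a testing inequality.* Let $G$ be a standard Gaussian vector independent of $(I,Y,I',Y')$. For $z\in\mathbb R^n$ define the Gaussian posterior
$$p_z(j)\propto\pi_j\exp\{-|z-\theta_j|^2/(2\sigma^2)\}.$$
Put $p=p_{\theta_I+\sigma G}$ and $p'=p_{\theta_{I'}+\sigma G}$, using the same $G$ in both. Given all preceding variables, draw $J\sim p$ and $J'\sim p'$ independently.

Let $\Delta=\theta_{I'}-\theta_I$. The quantity $\ln(p'(j)/p(j))-\langle\Delta,\theta_j\rangle/\sigma^2$ does not depend on $j$. Hence
$$H:=E\{\mathrm{KL}(p'\|p)+\mathrm{KL}(p\|p')\}=\sigma^{-2}E\langle\Delta,\theta_{J'}-\theta_J\rangle.\tag{8}$$
An identity of this kind describes the generalization error of Gibbs algorithms [24]. We combine it with the change of measure that Russo and Zou [25] used to bound selection bias.

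Let $t=t(J,J')$ be any function of $(J,J')$ with $|t|\le\sqrt n$. We claim that
$$E\langle t,\Delta\rangle\le4E|t|^2+H+5\sigma^2.\tag{9}$$
Let $h(j,j')$ be the value of $T_t(Y)-\langle t,\theta_I\rangle-2|t|^2$ at $t=t(j,j')$. The Donsker–Varadhan inequality gives
$$\sum_{j,j'}p(j)p'(j')h(j,j')\le\mathrm{KL}(p'\|p)+\ln\sum_{j,j'}p(j)p(j')e^{h(j,j')}.$$
Given $(I,G)$, the weights $p$ are fixed and $Y\sim Q_I$. By Jensen's inequality and (6), the last term has expectation at most $a$. Thus
$$E\{T_t(Y)-\langle t,\theta_I\rangle-2|t|^2\}\le E\,\mathrm{KL}(p'\|p)+a.$$
The same argument with $-t$, $(I',Y')$ and the reference weights $p'(j)p'(j')$ gives
$$E\{-T_t(Y')+\langle t,\theta_{I'}\rangle-2|t|^2\}\le E\,\mathrm{KL}(p\|p')+a.$$
The vectors $Y$ and $Y'$ have the same value of $W$, so (3) gives $E|T_t(Y)-T_t(Y')|\le2$. Adding the two inequalities and using $2a+2\le5\sigma^2$ proves (9).

*Step 3: conditional means.* Put
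$$\bar f=E(f_I\mid J,J'),\qquad\bar f'=E(f_{I'}\mid J,J'),\qquad\bar\Delta=\theta(\bar f')-\theta(\bar f),\qquad V=E|\bar\Delta|^2.$$
By convexity, $\bar f,\bar f'\in\mathcal F$.

Let $Z=\theta_I+\sigma G$. The pairs $(I,Z)$ and $(J,Z)$ have the same law. Inserting nearly minimax estimators based on $Z$ and using the triangle inequality, we get
$$E\|f_I-f_J\|\le2R,\qquad E|\theta_I-\theta_J|^2\le4\sigma^2d(X,\sigma)\le4\sigma^6,$$
where the last step uses (2). By the conditional Jensen inequality,
$$E\|\bar f-f_J\|\le2R,\qquad E|\theta(\bar f)-\theta_J|^2\le4\sigma^6.$$
The same bounds hold for the primed variables. Consequently
$$E\|f_I-f_{I'}\|\le8R+E\|\bar f-\bar f'\|,\qquad E|\theta_{J'}-\theta_J|^2\le24\sigma^6+3V.\tag{10}$$

*Step 4: two choices of $t$.* Since $|\theta_j|\le\sqrt n$ and $\sigma^2\ge40$, both choices below satisfy $|t|\le\sqrt n$. Take first $t=2\sigma^{-2}(\theta_{J'}-\theta_J)$. By (8), the left side of (9) equals $2H$. So (10) gives
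$$H\le16\sigma^{-4}(24\sigma^6+3V)+5\sigma^2=389\sigma^2+48\sigma^{-4}V.$$
Take next $t=\bar\Delta/8$. The left side of (9) is $V/8$, and $4E|t|^2=V/16$. Hence
$$V\le16(H+5\sigma^2)\le6304\sigma^2+768\sigma^{-4}V.$$
Since $\sigma^4\ge1600$, it follows that $V\le12608\sigma^2\le(113\sigma)^2$.

Lemma 3.2 now gives $E\|\bar f-\bar f'\|\le4R(1+113)=456R$. By (10), $E\|f_I-f_{I'}\|\le464R$, which proves (7).

*Step 5: the sufficient condition for (2).* Estimate $\theta(f)$ by averaging the observations within each of $B$ equal subintervals of $[0,1]$. By $(A_1)$, this gives $d(X,\sigma)\le4(n/\sigma^2)B^{-2\alpha}+B$. Choose $B=\lceil(n/\sigma^2)^{1/(2\alpha+1)}\rceil$. If $\sigma^2\ge40n^{1-\kappa}$, then
$$d(X,\sigma)\le5(n/\sigma^2)^{1/(2\alpha+1)}+1\le6n^{\kappa/(2\alpha+1)}=6n^{2(1-\kappa)}\le\sigma^4.\qquad\square$$

*Proof of Corollaries 2.1 and 2.2* Put $k=\lfloor n/m\rfloor$. Then $k\ge n/(2m)\ge\max\{40n^{1-\kappa},\ln g\}$. Keep only the observations at the $k$ copies of $X_0$. Their errors are still WOD with coefficient $g$, so Theorem 2.1 applies with $\sigma^2=k$. Averaging $k$ independent $N(0,k)$ errors gives an $N(0,1)$ error. Hence the Gaussian risk in that theorem is at most $R_G(X_0,1)$, and Corollary 2.1 follows.

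For Corollary 2.2, take $X_0=\mathcal U_{m_n}$ with $m_n=\lfloor m^*(n,g(n))/80\rfloor$ whenever $m_n\ge1$. The probability bound of Theorem 2.1 gives
$$P\bigl(\|\hat f_n-f\|>500R_G(\mathcal U_{m_n},1)\bigr)\le e^{-40n^{1-\kappa}},$$
which is summable. In (i) we have $m_n\to\infty$. In (ii), $m_n$ is of order $n^\kappa$. $\square$

*Proof of Theorem 2.2* (i) For an open interval $I\subset[0,1]$, called a *cell*, let $B_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)^\alpha$ on $I$ and $B_I=0$ elsewhere. Given disjoint cells and numbers $|c_I|\le1$, the function $f=\sum_Ic_IB_I$ satisfies the bounds in $(A_1)$. We say that $I$ *carries* $c_I$. We use two facts about a cell of length $h$.

- We have $0\le B_I\le h^\alpha$.
- If $mh^{2\alpha+1}\ge64$, the middle half of $I$ contains at least $mh/4$ points of $\mathcal U_m$, so $\sum_rB_I(r/m)^2\ge mh^{2\alpha+1}/64\ge1$. Under independent errors satisfying $(A_3)$, least squares then estimates $c_I$ without bias and with variance at most 1, independently for different cells.

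Set
$$q=\bigl\lfloor\tfrac12(m/64)^{1/(2\alpha+1)}\bigr\rfloor,\qquad h=\frac1{2q},\qquad N=\lceil(nh^{2\alpha})^{2/3}\rceil,\qquad D=\lfloor q/N\rfloor.$$
If $C_0$ is large, then $q\ge cm^{1/(2\alpha+1)}$ and $nh^{2\alpha}\ge mh^{2\alpha+1}\ge64$. Therefore
$$q/N\ge c\,q^{1+4\alpha/3}n^{-2/3}\ge c\,(m^{1/\kappa}/n)^{2/3}.$$
After increasing $C_0$, we have $D\ge1$ and $D\ge c(m^{1/\kappa}/n)^{2/3}$.

Divide each half of $[0,1]$ into $q$ cells of length $h$. Given $(M,v)\in K_N$, let $ND$ cells in the left half carry the numbers $M_e$, $e\in\mathcal E_{N,D}$. For each $i$, let $D$ cells in the right half carry $\beta_Nv_i$. The remaining cells carry 0. The resulting class is a linear image of $K_N$, so it satisfies $(A_1)$ and $(A_2)$. On its span, $\|f\|=\lambda[v]$ for a number $\lambda>0$.

The second fact and Lemma 3.5 give $R_I(\mathcal U_m)\le C\lambda D^{-1/4}$. This risk is positive by Lemma 3.2. For any design $X$ with $n$ points, Lemma 3.6 applies with $A=h^\alpha$ and gives $R_{NA}(X)\ge\lambda/4$. This proves (i).

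(ii) Let $\mu=(\ln g/n)^{1/2}\le1$, and let $E_0$ denote expectation under the uniform law on $\{-1,1\}^n$. Let $p_\pm$ be the densities, relative to this law, of independent signs with mean $\pm\mu$. These are admissible laws of $Y$ for $f=\pm\mu$. Their average $p$ satisfies $E_0p^2\le(1+\mu^2)^n\le g$. Put
$$p_0=\tfrac12\min(p,g)+1-\tfrac12E_0\min(p,g).$$
This is an even probability density bounded by $g/2+1\le g$. Its marginals are uniform, so it is WOD with coefficient $g$ and is admissible for $f=0$. Since $\min(p,g)\ge p-p^2/(4g)$, we have $E_0\min(p,p_0)\ge3/8$.

For any estimator $\hat c$ of the constant,
$$E_{p_0}|\hat c|+E_p\bigl||\hat c|-\mu\bigr|\ge3\mu/8.$$
Hence $R_W(X,g)\ge c\mu$. The sample mean gives $R_I(\mathcal U_m)\le m^{-1/2}$, and this risk is positive by Lemma 3.2. $\square$

*Proof of Theorem 2.3* Put $\rho=(2\alpha+1)\gamma<1/4$ and $N_j=2^j$. Choose disjoint subintervals of $[0,1]$, indexed by $j,l\ge1$, with lengths $1/(4j^2l^2)$. These lengths sum to less than 1. Divide interval $(j,l)$ into $2N_j2^l$ cells of length
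$$h_{jl}=\bigl(8j^2l^22^{j+l}\bigr)^{-1}\le N_j^{-1}.$$

For each $j$ choose one parameter $(M^{(j)},v^{(j)})\in K_{N_j}$. In interval $(j,l)$, let half of the cells carry the numbers $M^{(j)}_e$, $e\in\mathcal E_{N_j,2^l}$. Let the other half carry the numbers $\beta_{N_j}v_i^{(j)}$, each $2^l$ times. Let $\mathcal F$ be the resulting class, and set
$$\|f\|=\sum_{j\ge1}N_j^{-\rho}[v^{(j)}].$$
This is a weighted integral of $|f|$ over the second halves of the intervals $(j,1)$. Assumption $(A_1)$ holds as before. Assumption $(A_2)$ holds because $\mathcal F$ is a continuous image of the compact product $\prod_jK_{N_j}$.

For the upper bound, put $q=(n/64)^{1/(2\alpha+1)}/(8\log_2^4n)$. If $2^{j+l}\le q$, then $j,l\le\log_2n$, and so $nh_{jl}^{2\alpha+1}\ge64$. When $2N_j\le q$, take the largest such $l$ and apply Lemma 3.5 to interval $(j,l)$, with $D=2^l\ge q/(2N_j)$. For the other $j$, estimate the parameter by zero. Since $0<\rho<1/4$,
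$$R_I(\mathcal U_n)\le C\sum_{j\ge1}N_j^{-\rho}\min\{1,(N_j/q)^{1/4}\}\le Cq^{-\rho}\le Cn^{-\gamma}\ln n.$$

For the lower bound, let $j\ge1$ be the least integer with $N_j^{2\alpha+3/2}\ge n$, and set the parameters with other indices equal to zero. For every design $X$ with $n$ points, Lemma 3.6 applies with $N=N_j$ and $A=N_j^{-\alpha}$. It gives
$$R_{NA}(X)\ge\tfrac14N_j^{-\rho}\ge cn^{-\rho/(2\alpha+3/2)}=cn^{-\kappa\gamma}.\qquad\square$$
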